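\documentclass{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm,includeheadfoot]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{esint}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\opd}{\,\mathrm{d}}
\newcommand{\energy}{\mathcal E}
\newcommand{\dq}{\partial_{(x,y)}}
\newcommand{\ddq}{\partial^2_{(x,y)}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{Consistency of the low bending and low distortion loss\\ without asymptotic expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The encoder of an autoencoder can be regularized by comparing distances and midpoints on the data manifold with those in latent space. Braunsmann, Rajkovi\'c, Rumpf and Wirth showed that the resulting nonlocal loss differs from a local geometric loss by $\mathcal O(\eps\|\phi\|_{C^3})$, where $\eps$ is the locality radius and $\phi$ the embedding. We give a simpler proof. One integral formula represents the nonlocal loss for $\eps>0$ and the local loss for $\eps=0$, and its integrand is Lipschitz in $\eps$. Neither curvature nor Taylor remainders enter. The formula is moreover even in $\eps$, so that for a fixed embedding the error is $o(\eps)$ in the $C^3$ case and $\mathcal O(\eps^2)$ in the $C^4$ case.
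\end{abstract}

\section{Introduction}
Manifold learning seeks low-dimensional coordinates for high-dimensional data. In an \emph{autoencoder} they are supplied by the \emph{encoder}, a map $\phi$ from the data manifold $M$ to a Euclidean \emph{latent space}. Such coordinates are most useful if $\phi$ neither stretches nor bends $M$ much. Both properties concern derivatives of $\phi$, whereas training data consists of points. One therefore penalizes difference quotients and has to determine what this penalty measures when the points are close.

For first order difference quotients this question goes back to \cite{BBM01} in Euclidean space, where convergence rates are studied in \cite{CNP19}. Compact manifolds are treated in \cite{KM19,BBN26}. In \cite{BRRW21}, Braunsmann, Rajkovi\'c, Rumpf and Wirth introduced a \emph{low bending and low distortion loss} $\energy^\eps$, built from first and second order quotients at distances up to $\eps$. Their main result \cite[Thm.\,1]{BRRW21} is the \emph{consistency} of $\energy^\eps$ with a local loss $\energy$. The proof passes to geodesic polar coordinates and combines three expansions: the curvature expansion of the volume density, which is quoted from the literature, and a Taylor expansion for each quotient. In \cite{BRRW24} the same authors establish Mosco convergence for a variant of the loss, again using these expansions \cite[(2.8) and Lem.\,1]{BRRW24}. We know of no proof of consistency along other lines.

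\paragraph{Our contribution.}
The original proof is already short, and we keep its first step, the substitution $y=\exp_x(\eps w)$. The simplification consists in dispensing with the expansions that follow it.
\begin{itemize}
\item We write $\energy^\eps(\phi)=F(\eps)$ and $\energy(\phi)=F(0)$ for \emph{one explicit function} $F$. The three expansions, and the propagation of their remainders through the nonlinear integrand and the normalization, are replaced by one application of the chain rule.
\item Of the volume density we only use that it is \emph{smooth and positive}. Not even its value at the origin is needed.
\item The function $F$ is \emph{even}, which improves the rate for each fixed embedding without further estimates.
\end{itemize}
The tools are classical. Writing difference quotients as means of derivatives is the idea of the Genocchi--Hermite formula \cite[Sec.\,9]{dB05}; along geodesics the first order case is used, for instance, in \cite[Lem.\,3.11]{BBN26}. Parity in the radius is familiar from volumes of small geodesic balls and means over small geodesic spheres \cite{GV79,GW82}, and also appears in \cite[Prop.\,3.7]{BBN26}. None of these results is assumed below.

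Two points in the statement of the theorem need care. First, \cite{BRRW21} gives two expressions for $\energy$, which in fact differ. We use the one to which the proof there refers; for the other the assertion is false. Second, the estimate cannot be uniform over all embeddings, and we specify how it depends on $\phi$.

Section~\ref{sec:loss} recalls the nonlocal loss. Section~\ref{sec:limit} describes its limit and contains the proof. Section~\ref{sec:examples} uses closed curves to justify the two points just made and to show that the estimate is sharp.

\section{The low bending and low distortion regularization}
\label{sec:loss}
As in the theoretical part of \cite{BRRW21}, let $(M,g)$ be a smooth compact Riemannian manifold of dimension $m$ without boundary. We write $d_M$ for its distance, $V_g$ for its volume measure, $B^M_\eps(x)$ for geodesic balls, and $\fint$ for mean values. Fix $\eps_M>0$ smaller than the injectivity radius. Points $x,y$ with $d_M(x,y)\le\eps_M$ are joined by a unique shortest geodesic, whose midpoint we call $\av_M(x,y)$.

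\paragraph{The nonlocal loss.}
For such points $x\neq y$ and a map $\phi:M\to\R^l$ set
\[
\dq\phi=\frac{\phi(y)-\phi(x)}{d_M(x,y)},\qquad
\ddq\phi=\frac{\phi(y)-2\phi(\av_M(x,y))+\phi(x)}{(d_M(x,y)/2)^2}.
\]
Given a weight $\lambda>0$, distortion and bending are penalized by
\[
W(a,b)=|a|^2+|a|^{-2}-2+\lambda|b|^2,\qquad a,b\in\R^l,
\]
which is smooth where $a\ne0$. For $0<\eps\le\eps_M$ the loss of \cite{BRRW21} is
\[
\energy^\eps(\phi)=\fint_M\fint_{B^M_\eps(x)}W\big(\dq\phi,\ddq\phi\big)\opd V_g(y)\opd V_g(x).
\]

\paragraph{Embeddings along geodesics.}
For a unit vector $v\in T_xM$ and $t\in\R$ let $\theta_v(t)=\phi(\exp_x(tv))$. The velocity $u$ of the geodesic is a parallel unit vector, so $\theta_v^{(k)}=\nabla^k\phi(u,\dots,u)$. In particular, $|\theta_v^{(k)}|\le\|\phi\|_{C^3}$ for $k\le3$, where $\|\phi\|_{C^3}=\max_{0\le k\le3}\sup_M|\nabla^k\phi|$. If $\phi$ is a $C^2$ embedding, or just an immersion, then by compactness of the unit tangent bundle there is $K\ge1$ with
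\begin{equation}\label{eq:K}
K^{-1}\le|\theta_v'|\le K\quad\text{and}\quad|\theta_v''|\le K\qquad\text{for all unit vectors }v.
\end{equation}
We put $\eps_0=\min\{\eps_M,K^{-2}\}$.

\section{The limit of small locality radius}
\label{sec:limit}
\paragraph{The local loss.}
With $S_x$ the unit sphere of $T_xM$, the limit functional is
\begin{equation}\label{eq:E}
\energy(\phi)=\fint_M\fint_{S_x}W\big(\theta_v'(0),\theta_v''(0)\big)\opd\mathcal H^{m-1}(v)\opd V_g(x).
\end{equation}
This is the double integral in \cite[Prop.\,2]{BRRW21}, which the proof of \cite[Thm.\,1]{BRRW21} compares with $\energy^\eps$.

\paragraph{The local loss as the value at radius zero.}
We now show that $\energy^\eps(\phi)=\energy(\phi)+\mathcal O(\eps\|\phi\|_{C^3})$.

\begin{theorem}[consistency]\label{thm:main}
Let $\phi:M\to\R^l$ be any $C^3$ embedding or immersion, and choose $K$ as in \eqref{eq:K}. Then
\[
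|\energy^\eps(\phi)-\energy(\phi)|\le C\eps\|\phi\|_{C^3}\qquad\text{for }0<\eps\le\eps_0,
\]
where $C$ depends only on $(M,g)$, $\lambda$ and $K$.
\end{theorem}

\begin{proof}
Let $B_x$ be the closed unit ball of $T_xM$, and write its nonzero elements as $w=rv$ with $r=|w|$. Let $J_x$ be the Jacobian determinant of $\exp_x$. For $|\eps|\le\eps_0$ define
\begin{equation}\label{eq:F}
F(\eps)=\fint_M\fint_{B_x}W(a,b)\,\rho\opd w\opd V_g(x),
\end{equation}
where
\[
a=\int_0^1\theta_v'(\eps rs)\opd s,\qquad
b=\int_0^1\!\!\int_0^1\theta_v''\Big(\eps r\,\frac{s+t}2\Big)\opd s\opd t,\qquad
\rho=\frac{J_x(\eps w)}{\fint_{B_x}J_x(\eps z)\opd z}.
\]
For $\eps>0$ and $y=\exp_x(\eps w)$, evaluating the integrals gives
\[
a=\frac{\theta_v(\eps r)-\theta_v(0)}{\eps r}=\dq\phi,\qquad
b=\frac{\theta_v(\eps r)-2\theta_v(\eps r/2)+\theta_v(0)}{(\eps r/2)^2}=\ddq\phi,
\]
so $F(\eps)=\energy^\eps(\phi)$ by the change of variables formula. For $\eps=0$ we have $a=\theta_v'(0)$, $b=\theta_v''(0)$ and $\rho=1$. Thus $F(0)=\energy(\phi)$, because the direction of a uniform point of $B_x$ is uniform on $S_x$.

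It remains to bound $\partial_\eps(W(a,b)\rho)$. The definitions give $|\partial_\eps a|\le K/2$ and $|\partial_\eps b|\le\|\phi\|_{C^3}$. In particular $|a|\ge K^{-1}-\eps_0K/2\ge(2K)^{-1}$. Hence $(a,b)$ stays in the compact set $\{(2K)^{-1}\le|a|\le K,\ |b|\le K\}$, on which $W$ and its gradient are bounded. The weight $\rho$ does not involve $\phi$ and is smooth on its compact domain of triples $(\eps,x,w)$, so $\rho$ and $\partial_\eps\rho$ are bounded too. By the chain rule and $1\le K\|\phi\|_{C^3}$,
\[
|\partial_\eps(W(a,b)\rho)|\le C_1(1+\|\phi\|_{C^3})\le C_1(K+1)\|\phi\|_{C^3}
\]
with $C_1=C_1(M,g,\lambda,K)$. Therefore $|F(\eps)-F(0)|\le C_1(K+1)\,\eps\|\phi\|_{C^3}$.
\end{proof}

The other two sampling rules considered in \cite[Sec.\,2.2]{BRRW24} only change $\rho$, and the proof applies to them verbatim. If $w$ is drawn uniformly from $B_x$, then $\rho=1$. If $(x,y)$ is drawn uniformly among all pairs at distance at most $\eps$, the denominator of $\rho$ is additionally averaged over $x\in M$.

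\paragraph{Reflection of the radius.}
Since \eqref{eq:F} also makes sense for negative $\eps$, a symmetry removes the first order term.

\begin{corollary}[rates for a fixed embedding]\label{cor:rates}
Let $\phi$ be an immersion. As $\eps\to0$, the error $\energy^\eps(\phi)-\energy(\phi)$ is $o(1)$ if $\phi\in C^2$, it is $o(\eps)$ if $\phi\in C^3$, and it is $\mathcal O(\eps^2)$ if $\phi\in C^4$.
\end{corollary}

\begin{proof}
The identities for $F$ and the bounds on $a$ and $b$ only used $\phi\in C^2$. If $\phi\in C^{k+2}$, the integrand of \eqref{eq:F} is $C^k$ in $\eps$ with uniformly bounded derivatives, so $F\in C^k$. Because $\theta_{-v}(t)=\theta_v(-t)$, replacing $(\eps,w)$ by $(-\eps,-w)$ turns $(a,b,\rho)$ into $(-a,b,\rho)$ and leaves the integrand unchanged. Thus $F$ is even, and $F'(0)=0$ if $k\ge1$. The claims are the cases $k=0,1,2$.
\end{proof}

\paragraph{The bending term in closed form.}
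The following computation is not needed above, but corrects the second expression for $\energy$. In \cite{BRRW21} the spherical mean of $|\theta_v''(0)|^2$ is identified with $\frac12\|\Hess\phi(x)\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. On the unit sphere of $\R^m$, however, $v_i^4$ has mean $\frac3{m(m+2)}$, and $v_i^2v_k^2$ has mean $\frac1{m(m+2)}$ for $i\neq k$. Diagonalizing each $A_j=\Hess\phi_j(x)$ therefore gives
\begin{equation}\label{eq:closed}
\fint_{S_x}|\theta_v''(0)|^2\opd\mathcal H^{m-1}(v)=\sum_{j=1}^l\frac{2\|A_j\|_F^2+(\tr A_j)^2}{m(m+2)}.
\end{equation}
This is still a positive definite quadratic form in the Hessian, so the proof that $\energy$ has a minimizer \cite[Thm.\,2]{BRRW21} is unaffected.

\section{Explicit examples}
\label{sec:examples}
Let $M=\R/2\pi\mathbb Z$ and $\eps<\pi$. In $\energy^\eps$ the distance $d=d_M(x,y)$ is then uniformly distributed on $(0,\eps)$. We identify $\R^2$ with $\mathbb C$ and write $\sinc t=(\sin t)/t$.

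\paragraph{The form of the limit.}
For the circle $\phi_R(x)=Re^{ix}$ with $R>0$ one finds
\[
|\dq\phi_R|=R\sinc(d/2),\qquad|\ddq\phi_R|=R\sinc^2(d/4).
\]
Hence $\energy^\eps(\phi_1)=\lambda-\lambda\eps^2/72+\mathcal O(\eps^4)$. The limit $\lambda$ agrees with \eqref{eq:E} and \eqref{eq:closed}, whereas the bending term $\frac\lambda2\|\Hess\phi\|_F^2$ would give $\lambda/2$. We also see that the order $\eps^2$ in Corollary~\ref{cor:rates} is optimal.

\paragraph{Dependence on the embedding.}
For the same circles $\|\phi_R\|_{C^3}=R$, and
\[
\energy^\eps(\phi_R)-\energy(\phi_R)
=R^{-2}\fint_0^\eps\big(\sinc^{-2}\tfrac t2-1\big)\opd t
-R^2\fint_0^\eps\Big(1-\sinc^2\tfrac t2+\lambda\big(1-\sinc^4\tfrac t4\big)\Big)\opd t .
\]
Both means are positive. For fixed $\eps$, the error divided by $\eps\|\phi_R\|_{C^3}$ is thus unbounded as $R\to0$ and as $R\to\infty$. So the constant and the admissible range of $\eps$ in $\mathcal O(\eps\|\phi\|_{C^3})$ cannot both be independent of $\phi$. In Theorem~\ref{thm:main} they depend on $\phi$ only through $K$, which involves no third derivatives. If the range of $\eps$ may depend on $\phi$ arbitrarily, Corollary~\ref{cor:rates} shows that every positive constant will do.

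\paragraph{Sharpness of the estimate.}
The embeddings $\psi_N(x)=(e^{ix},N^{-2}e^{iNx})\in\R^4$, $N\in\mathbb N$, all satisfy \eqref{eq:K} with $K=2$, and $\|\psi_N\|_{C^3}=\sqrt{1+N^2}$. Moreover,
\[
|\dq\psi_N|^2=\sinc^2\tfrac d2+N^{-2}\sinc^2\tfrac{Nd}2,\qquad
|\ddq\psi_N|^2=\sinc^4\tfrac d4+\sinc^4\tfrac{Nd}4 .
\]
Taking $\eps=1/N$ and letting $N\to\infty$, we obtain
\[
\eps\|\psi_N\|_{C^3}\to1,\qquad
\energy(\psi_N)-\energy^{\eps}(\psi_N)\to\lambda\int_0^1\big(1-\sinc^4\tfrac r4\big)\opd r>0 .
\]
Along this sequence the bound of Theorem~\ref{thm:main} is attained up to a constant factor.

\end{document}
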